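\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Near-Optimal Age-Based Scheduling for a Quantum Switch with Exponentially Many Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of entanglement establishment (AoEE) in a time-slotted quantum switch with $N$ users, $M$ memory registers and up to nearly $2^N$ unreliable multipartite requests. Mitrolaris, Banerjee and Ulukus gave a policy whose work per slot is linear in the number of requests and whose age is at most that of the best single-cardinality randomized policy. For every fixed $\delta>0$, we construct a policy that is within a factor $1+\delta$ of the optimum over all causal policies and does not need a list of the requests. If the requests are all user subsets from size two up to a given size, and the swapping probability does not increase with size, its time and storage are polynomial in $N$, $M$ and the bit length of the probabilities. For arbitrary probabilities and any request set given by a decision diagram, they are polynomial in the input length and $M$, times a factor $\exp(O_\delta(\log^3 N))$. We give two conditions under which the complexity is also polynomial in $1/\delta$, and show that the optimal age cannot be estimated with such complexity in general unless $\mathrm{P}=\mathrm{NP}$. Finally, we quantify the gain in two examples.
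\end{abstract}

\section{Introduction}
Quantum key distribution \cite{ekert} and distributed quantum computation consume entanglement shared by distant users. A quantum switch supplies it in two steps. It first creates a link-level entanglement (LLE) with each user of a request, which occupies one memory register per user. It then performs a swapping operation on the stored qubits. Either step can fail, and registers are scarce, so the switch must choose which requests to attempt in each slot.

Much of the work on this choice concerns throughput, e.g., \cite{vasantam,promponas,srikant}. Mitrolaris, Banerjee and Ulukus \cite{source} introduced the \emph{age of entanglement establishment (AoEE)}, the time since a request was last served. They found the best single-cardinality stationary randomized (SSR) policy $\bm\mu^\star$, which schedules requests of only one cardinality in a slot. Their Theorem~2 states that a single-cardinality max-weight (SMW) policy $\bm\psi$ has average age $\Delta^{\bm\psi}\le\Delta^{\bm\mu^\star}$. The follow-up paper \cite{index} derives Whittle indices and evaluates three index policies numerically. Neither paper bounds the ratio to the optimal age. The policies in both take time at least linear in the number of requests $R$ per slot, and $R=2^N-N-1$ when every group of users is a request.

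Comparisons with the optimum are known in the age of information literature. A stationary randomized policy is within a factor of two of optimal on one unreliable channel \cite{kadota}, and also under general activation constraints \cite{talak}, which include the memory constraint. Kenyon, Schabanel and Young \cite{ksy} obtained a polynomial-time approximation scheme for data broadcast, where an explicit list of unit-length messages is sent over a constant number of reliable channels. For restless bandits and weakly coupled decision processes, the policies of \cite{hong,zhang} are asymptotically optimal, under structural assumptions, when the budget grows in proportion to the number of arms. A switch may instead have exponentially many requests and room for only a few. This leads to the following question:\\

\emph{Can a memory-constrained quantum switch come arbitrarily close to the optimal AoEE with time and storage that are polylogarithmic in the number of requests?}\\

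The contributions of this work are the following. For every instance of the model of \cite{source} and every $\delta>0$, we construct a policy within a factor $1+\delta$ of the best causal policy. For fixed $\delta$, its complexity is polynomial in $M$ and in the length of a compact description of the instance, up to a factor quasi-polynomial in $N$. That factor disappears when the request set is closed under adding users, up to its largest cardinality, and the swapping probabilities are non-increasing. Both networks simulated in \cite{source} are of this kind. Thus, for the full request set with such swapping probabilities, the answer is yes whenever $M$ and the bit length of the probabilities are polynomial in $N$. We also show that the SMW policy can be worse than optimal by a factor of order $N$.

The closest work in technique is \cite{ksy}. From it we take round-robin service within groups, the use of a few reserved slots, and the pigeonhole partition into important, numerous and negligible items. We also use linear grouping from bin packing \cite{fl}, and simulated single-arm trajectories as in \cite{hong}. In our setting the important requests can fail, so they need a feedback policy, and the memory that they leave to the other requests is random. The main step of the proof shows that this memory varies slowly enough for both kinds of requests to be described by one linear program, whose size depends on the second kind only through counts.

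Our results are complexity guarantees. The constants are large, and we do not obtain polynomial time for all instances.

\section{System Model}
We use the model of \cite{source}. There are $N$ users and a set $\cR$ of $R$ requests. Request $r$ is a set $\mathcal G(r)$ of users with cardinality $s_r$, where $2\le s_r\le M$. Let $\mathcal C(\lambda)$ be the set of requests of cardinality $\lambda$, and let $\lmin$ and $\lmax$ be the smallest and largest cardinalities.

In slot $t$, a causal and possibly randomized policy chooses $u_r(t)\in\{0,1\}$ subject to
\begin{align}
\sum_{r\in\cR}s_ru_r(t)\le M .
\end{align}
We allow idling, which can be imitated by scheduling a request and ignoring the outcome. An LLE with user $j$ succeeds with probability $p_j\in(0,1]$, and a swap of $\lambda$ qubits succeeds with probability $q_\lambda\in(0,1]$. LLEs are neither shared between requests nor kept beyond the slot. Given the past and the current decision, the scheduled requests are therefore served independently, with probabilities
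\begin{align}
\rho_r=q_{s_r}\prod_{j\in\mathcal G(r)}p_j .
\end{align}
The age starts at $h_r(1)=1$. We have $h_r(t+1)=1$ if $r$ is served in slot $t$, and $h_r(t+1)=h_r(t)+1$ otherwise.

For a process $Z$, write $\av{Z}_T=\frac1T\sum_{t=1}^T\E[Z(t)]$ and $\av{Z}=\limsup_T\av{Z}_T$. The total and average ages of a policy $\bm\pi$ are
\begin{align}
J^{\bm\pi}=\Big\langle\sum_{r\in\cR}h_r\Big\rangle,\qquad \Delta^{\bm\pi}=J^{\bm\pi}/R .
\end{align}
Their infima over all causal policies are $J^\star$ and $\Delta^\star$. Thus $\Delta^\star$ is the value of problem (6) in \cite{source}. It is finite, as one sees by scheduling a uniformly random request in each slot.

The input consists of $M$, the rational numbers $p_j$ and $q_\lambda$, and a \emph{decision diagram} for $\cR$. This is a graph with layers $0,\dots,N$ and one start node in layer $0$. Each node in layer $j-1$ has two arcs into layer $j$, for the presence and the absence of user $j$. A set of users is a request if its path ends at a marked node. The family of all subsets with prescribed cardinalities has a diagram with $O(N^2)$ nodes. Any explicit list has one with $O(NR)$ nodes, so every request set is covered.

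Let $I\ge N$ be the input length in bits. The \emph{complexity} of a policy is the largest of its preprocessing time, its classical storage, and its expected time per slot when fair random bits are available.

\section{Main Results}
We call $\cR$ \emph{upward closed} if adding any user to a request of cardinality below $\lmax$ gives a request. We also define
\begin{align}
\sigma=\frac{\lmax}{\lmin}\le N,\qquad R_{\rm eff}=\Big(\min_r\rho_r\Big)\sum_{r\in\cR}\frac1{\rho_r}.
\end{align}
The effective number of requests $R_{\rm eff}$ is large when no single request accounts for much of the work needed to serve all requests once.

\begin{theorem}\label{thm:main}
There is an algorithm that, given any instance and $\delta\in(0,1)$, returns a causal policy $\bm\pi$ and a number $\hat\Delta$ with
\begin{align}
\Delta^{\bm\pi}\le(1+\delta)\Delta^\star,\qquad |\hat\Delta-\Delta^\star|\le\delta\Delta^\star .
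\end{align}
The policy meets the memory constraint in every slot. Its complexity is at most
\begin{enumerate}
\item[(a)] $\exp\big(C_\delta\log^3(2\sigma)\big)\,\poly(I,M)$ for every instance;
\item[(b)] $C_\delta\,\poly(I,M)$ if $\cR$ is upward closed and $q_\lambda$ is non-increasing in $\lambda$;
\item[(c)] $\poly(I,M,1/\delta)$ if $M\ge(C/\delta)^8\lmax$, or if $R_{\rm eff}\ge(C/\delta)^{96}N^6$.
\end{enumerate}
Here $C_\delta$ depends only on $\delta$, while $C$ and the degrees of the polynomials are absolute constants.
\end{theorem}

In the proof, $\eps\le1/10$ is a small constant multiple of $\delta$, rounded so that $1/\eps$ is an integer. Constants in $O(\cdot)$ are absolute. We first develop three tools, then give one policy for large memories and one for small memories.

\subsection{Rounding and Indexing the Requests}
The product form of $\rho_r$ lets us handle requests in large batches.

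\begin{lemma}\label{lem:round}
There are a rational $\beta\le e^{-\eps}$ and numbers $\hat\rho_r\in\{1,\beta,\beta^2,\dots\}$, with $(1-2\eps)\rho_r\le\hat\rho_r\le\rho_r$, such that:
\begin{enumerate}
\item[(i)] The pair $(s_r,\hat\rho_r)$, called the type of $r$, takes $\poly(I,1/\eps)$ values. In time $\poly(I,1/\eps)$ one can count the requests of a type and compute its $i$th request.
\item[(ii)] A policy for the probabilities $\hat\rho_r$ can be run in the original system with no larger ages. The optimal total age for the probabilities $\hat\rho_r$ is at most $(1+O(\eps))J^\star$.
\item[(iii)] If $q_\lambda$ is non-increasing, then $\hat\rho_r$ does not increase when users are added to $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=1-\eps/(N+1)$ and $\beta=b^{N+1}\in[1-\eps,e^{-\eps}]$. Let $e(z)$ be the least integer $k\ge0$ with $b^k\le z$. Put
\begin{align*}
E_r=e(q_{s_r})+\sum_{j\in\mathcal G(r)}e(p_j),\qquad \hat\rho_r=\beta^{\lceil E_r/(N+1)\rceil}.
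\end{align*}
Then $\beta^2\rho_r\le\hat\rho_r\le\rho_r$, and (iii) holds.

We have $E_r=O(NI/\eps)$. A backward dynamic program counts the paths from each node of the diagram to the marked nodes, for each number of users and each sum of the $e(p_j)$. These counts give the size of a type. They also determine, one arc at a time, its $i$th request in lexicographic order. This proves (i).

For the first part of (ii), report each real success to the policy only with probability $\hat\rho_r/\rho_r$. For the second, run a policy for the original system in the rounded system, and report each failure as a success with probability $(\rho_r-\hat\rho_r)/(1-\hat\rho_r)$. The reported process has the original law. Given this process, the reported successes are false independently, each with probability at most $2\eps$.

Fix $r$, and cut $\{1,\dots,T\}$ into maximal runs in which its reported age is $1,2,\dots$. Let $n_1,n_2,\dots$ be their lengths. In run $k$, an earlier run $i$ adds $n_i$ to the true age only if the $k-i$ successes in between are all false. By the Cauchy--Schwarz inequality, the conditional mean of the total excess age is at most
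\begin{align*}
\sum_{i<k}(2\eps)^{k-i}n_in_k\le\frac{2\eps}{1-2\eps}\sum_kn_k^2 .
\end{align*}
The reported ages sum to at least $\frac12\sum_kn_k^2$, which proves (ii).
\end{proof}

Until the proof of Theorem~\ref{thm:main} is completed, $\rho_r$ and $J^\star$ refer to the rounded instance.

\subsection{Stationary Randomized Backup Policy}
We start with the Lagrangian bound of Whittle \cite{whittle}. Suppose that $r$ is scheduled exactly when its age is at least $m\ge1$. The mean time between services is $D_r(m)=m-1+1/\rho_r$. By the renewal reward theorem, its scheduling frequency and average age are
\begin{align*}
x_r(m)&=\frac1{\rho_rD_r(m)},\\
A_r(m)&=\frac12\Big(D_r(m)+1+\frac{1-\rho_r}{\rho_r^2D_r(m)}\Big).
\end{align*}
For $w\ge0$, let $g_r(w)=\min_m\{A_r(m)+wx_r(m)\}$. Dropping the last term of $A_r$ gives
\begin{align}
g_r(w)\ge\max\Big\{\tfrac12(1+1/\rho_r),\ \sqrt{2w/\rho_r}\Big\}.\label{eq:g}
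\end{align}
The optimality of thresholds for one request is known \cite{kadota,index}. We include a proof of the form that we need.

\begin{lemma}\label{lem:dual}
If $J^{\bm\pi}<\infty$, then $\liminf_T\av{h_r+wu_r}_T\ge g_r(w)$ for all $r$ and $w\ge0$. Hence, for every $\omega\ge0$,
\begin{align}
J^\star\ge\sum_{r\in\cR}g_r(\omega s_r)-\omega M.\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
Omit the index $r$, write $g=g_r(w)$, and let $m^\star$ attain the minimum. The function $W(h)=(h+w-g)/\rho+(1-\rho)/\rho^2$ satisfies $W(h)=h+w-g+(1-\rho)W(h+1)$. The expected sum of $h+wu-g$ over one cycle with threshold $m$ is
\begin{align*}
F(m)=\sum_{h<m}(h-g)+W(m).
\end{align*}
It is nonnegative and vanishes at $m^\star$. Since $F(m+1)-F(m)=m-g+1/\rho$, we get $m^\star-g+1/\rho\ge0$. If $m^\star>1$, we also get $m^\star-1-g+1/\rho\le0$.

Let $V(h)=W(h)$ for $h\ge m^\star$, and $V(h)=h-g+V(h+1)$ for $h<m^\star$. Then $V(1)=0$. We claim that, for $u\in\{0,1\}$,
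\begin{align}
V(h)\le h+wu-g+(1-\rho u)V(h+1).\label{eq:bell}
\end{align}
If $h\ge m^\star$, equality holds for $u=1$, and the case $u=0$ reads $h-g+1/\rho\ge0$. If $h<m^\star$, equality holds for $u=0$, and the case $u=1$ reads $\rho V(h+1)\le w$. This is true because $V$ increases up to $m^\star$ and $\rho V(m^\star)=w+m^\star-1-g+1/\rho\le w$.

Summing \eqref{eq:bell} gives $\av{h+wu}_T\ge g-\E[V(h(T+1))]/T$. The last term tends to zero, since $V$ grows linearly and $h(T+1)^2\le2\sum_{t\le T+1}h(t)$. Taking $w=\omega s_r$ and summing over $r$ gives \eqref{eq:dual}.
\end{proof}

Next, we give each request a nominal period $\ell_r$ and a nominal scheduling frequency $f_r$. Let $\bar s_r=\min\{M,2^{\lceil\log_2s_r\rceil}\}$ and
\begin{align}
\ell_r=\bigg\lceil\max\Big\{\frac1{\rho_r},\sqrt{\frac{\gamma\bar s_r}{M\rho_r}}\Big\}\bigg\rceil,\qquad f_r=\frac1{\rho_r\ell_r},
\end{align}
where $\gamma$ is the first of $1,2,4,\dots$ for which $\sum_r\ell_r\le\gamma$. We call the sum of $\ell_r$ over a set of requests its \emph{weight}.

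To bound $\gamma$, use \eqref{eq:g} and \eqref{eq:dual} with $\omega=0$ and with $\omega=J^\star/M$. They give $\sum_r(1+1/\rho_r)\le2J^\star$ and $\sum_r\sqrt{2s_r/(M\rho_r)}\le2\sqrt{J^\star}$. For each candidate $\gamma$, we thus have $\sum_r\ell_r\le2J^\star+2\sqrt{\gamma J^\star}$, which is at most $\gamma$ once $\gamma\ge8J^\star$. Also, $\bar s_rf_r\le M\ell_r/\gamma$ and $1/\rho_r\le\ell_r\le\gamma$. Therefore $f_r\le1$ and
\begin{align}
\gamma\le16J^\star,\qquad\sum_r\bar s_rf_r\le M,\qquad\ell_r\le2\sqrt{\gamma/\rho_r}.\label{eq:scale}
\end{align}
All these quantities are computed from the type counts in polynomial time.

\begin{definition}
The backup policy orders the requests by non-increasing $\bar s_r$ and gives them consecutive half-open intervals of lengths $f_r$, starting at $0$. In each slot it draws $U$ uniformly from $[0,1)$ and tosses a fair coin. On heads, it schedules the request whose interval contains $U$, if any. On tails, it schedules those whose intervals contain one of $U+1,U+2,\dots$.
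\end{definition}

This is systematic sampling \cite{madow}, and it schedules $r$ with probability $f_r/2$. For $k\ge1$, the value of $\bar s$ at $U+k$ is at most its average over $[U+k-1,U+k]$. By \eqref{eq:scale}, the scheduled set therefore fits in the memory, even if every $s_r$ is increased to $\bar s_r$. The mean age of $r$ is at most $2\ell_r$, so
\begin{align}
J^\star\le2\gamma .\label{eq:upper}
\end{align}
The complexity is $\poly(I,M,1/\eps)$. Indeed, we can keep each type contiguous, draw $U$ on a grid given by a common denominator of the $f_r$, and apply Lemma~\ref{lem:round}(i).

The backup policy allows us to ignore very large ages and sets of small weight. Let $H_r=\eps^{-3}\ell_r$. For a policy $\bm\pi$ that serves a subset $\cR'$, define the truncated total age
\begin{align}
\tilde J^{\bm\pi}=\Big\langle\sum_{r\in\cR'}\min\{h_r,H_r\}\Big\rangle .
\end{align}
The \emph{protected version} of $\bm\pi$ gives each slot to the backup policy independently with probability $\eps$. It runs $\bm\pi$ in the other slots, and $\bm\pi$ sees neither the backup slots nor their outcomes.

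\begin{lemma}\label{lem:protect}
If $\cR\setminus\cR'$ has weight at most $4\eps^2\gamma$, then the protected version of $\bm\pi$ has total age at most $\tilde J^{\bm\pi}/(1-\eps)+10\eps\gamma$.
\end{lemma}

\begin{proof}
Let $h'_r$ and $h''_r$ be the ages in real time when only the successes of $\bm\pi$, or only the backup successes, are counted. The age $h''_r$ is dominated by a geometric variable with mean $2\ell_r/\eps$. Thus the requests outside $\cR'$ contribute at most $8\eps\gamma$. For the others,
\begin{align*}
h_r=\min\{h_r',h_r''\}\le\min\{h'_r,H_r\}+(h''_r-H_r)^+,
\end{align*}
and $\E[(h''_r-H_r)^+]\le\E[(h''_r)^2]/(4H_r)\le2\eps\ell_r$.

Let $t_k$ be the slot of the $k$th step of $\bm\pi$, with $t_0=0$. The gaps $t_k-t_{k-1}$ are independent geometric variables with mean $1/(1-\eps)$, and they are independent of the evolution seen by $\bm\pi$. Condition on that evolution, and let $h$ be the age of $r$ seen at step $k$. For $t\in(t_{k-1},t_k]$ we have $h'_r(t)=t-t_{k-h}$, and the sum of these ages has mean $h/(1-\eps)^2$. The sum of $\min\{h'_r,H_r\}$ over the same slots thus has mean at most $\min\{h,H_r\}/(1-\eps)^2$.

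Now sum over $k\le n=\lceil(1-\eps)T+T^{2/3}\rceil$. Truncated ages are bounded and $\Pr(t_n<T)\to0$. Hence $\av{\sum_{r\in\cR'}\min\{h'_r,H_r\}}\le\tilde J^{\bm\pi}/(1-\eps)$.
\end{proof}

\subsection{Round-Robin Lanes}
A large set of similar requests can be served without storing any ages. We split it as evenly as possible into $K$ index ranges, called \emph{lanes}. A lane stores one pointer. When the lane is activated, the request under the pointer is scheduled, and the pointer advances cyclically after a success.

Round robin at a constant rate is analyzed in \cite[Lemma~2]{ksy} and \cite[Lemma~2]{source}. We need a rate that varies and may depend on the past.

\begin{lemma}\label{lem:lanes}
Let $n\ge K/\eps$ requests with success probability $\rho$ be split into $K$ lanes. Let $\bar y(t)\in[y^0,K]$, with $y^0>0$, be determined before slot $t$. Suppose that, given the past, each lane is activated with probability $\bar y(t)/K$, and $\bar y(t+1)\ne\bar y(t)$ with probability at most $\nu$. If $\nu n/(\rho y^0)\le\eps$, then the total age of these requests is at most
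\begin{align}
(1+O(\eps))\Big\langle\frac{n^2}{2\rho\bar y}\Big\rangle .
\end{align}
\end{lemma}

\begin{proof}
Fix a lane with $m\le(1+\eps)n/K$ requests. It has a success with conditional probability $\alpha(t)=\rho\bar y(t)/K\ge\alpha_0:=\rho y^0/K$. Let $G_j(t)$ be the time since its $j$th most recent success, or $t$ if there have been fewer than $j$, and let $G_0=0$. The ages in the lane are $G_1\le\dots\le G_m$.

The next value of $G_j$ is $G_{j-1}+1$ after a success and $G_j+1$ otherwise. It is at most $2G_j$ in both cases. The conditional mean increment of $G_j/\alpha$ is therefore at most
\begin{align*}
\frac1\alpha-(G_j-G_{j-1})+\frac{2\nu}{\alpha_0}G_j .
\end{align*}
Since $G_j/\alpha\ge0$, summing over time and over the indices $1,\dots,j$ gives
\begin{align*}
\av{G_j}_T\le j\av{1/\alpha}_T+\frac{2m\nu}{\alpha_0}\av{G_j}_T+\frac{j}{\alpha_0T}.
\end{align*}
As $2m\nu/\alpha_0\le3\eps$, we get $\av{G_j}\le j\av{1/\alpha}/(1-3\eps)$. Sum over $j\le m$ and over the lanes, using $m+1\le(1+2\eps)n/K$.
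\end{proof}

\subsection{Virtual Threshold Scheduling Policy}\label{sec:large}
In this subsection, $M\ge\eps^{-8}\lmax$. We first find thresholds that meet the memory constraint on average.

For each $\omega=j\eps\gamma/M$, $j=0,\dots,6/\eps$, choose thresholds that attain $g_r(\omega s_r)$ and agree within a type. They are found by binary search, because the objective is convex in $m$. Let $A(\omega)=\sum_rA_r$ and $S(\omega)=\sum_rs_rx_r$ at these thresholds. By \eqref{eq:dual},
\begin{align}
A(\omega)+\omega(S(\omega)-M)\le J^\star .\label{eq:price}
\end{align}
The thresholds $2\ell_r$ have $A_r\le3\ell_r$ and $x_r\le f_r/2$. Comparing with them at $\omega=6\gamma/M$ gives $\omega S(\omega)\le3\gamma+\omega M/2=\omega M$. So there is a first grid point $\omega^+$ with $S(\omega^+)\le M$.

If $\omega^+=0$, use its thresholds. Otherwise, let $\omega^-$ be the previous grid point, and choose $\xi\in[0,1]$ so that
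\begin{align*}
\xi(S(\omega^-)-M)=(1-\xi)(M-S(\omega^+)).
\end{align*}
Use the thresholds of $\omega^-$ with probability $\xi$ and those of $\omega^+$ otherwise. Let $\bar A_r$ and $\bar x_r$ be the resulting means. Both sides of the last display are at most $M$, so averaging \eqref{eq:price} gives
\begin{align}
\hat J:=\sum_r\bar A_r\le J^\star+\eps\gamma,\qquad\sum_rs_r\bar x_r\le M.\label{eq:Jlarge}
\end{align}

\begin{definition}
The virtual threshold (VT) policy runs the following units independently. A type with $n\ge M/\eps$ requests forms $M$ lanes. Each lane is a unit, active in each slot independently with probability $n\bar x_r/M$. Every other request is a unit by itself. It draws its threshold $m$ once, keeps a virtual age capped at $m$ and started in its stationary law, and is active when this counter equals $m$.

Let $S_t$ be the total cardinality of the active requests in slot $t$. If $S_t\le M$, all are scheduled. Otherwise, they are placed as consecutive blocks on a cycle of $S_t$ cells, and those that meet a uniformly random arc of $S_t-M$ cells are dropped. A dropped unit is given a simulated outcome with its own success probability.
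\end{definition}

The stationary counter equals each of $1,\dots,m-1$ with probability $1/D_r(m)$, so it is easy to sample. There are at most $M/\eps$ units per type. The complexity is therefore $\poly(I,M,1/\eps)$.

\begin{theorem}\label{thm:large}
If $M\ge\eps^{-8}\lmax$, the truncated total age of the VT policy is at most $(1+O(\eps))\hat J+3\eps\gamma$.
\end{theorem}

\begin{proof}
The outcome given to a unit has the same conditional law whether or not the unit is dropped. The virtual trajectories of the units are thus independent of each other and of the randomness used for the arcs.

A single-request unit has mean uncapped virtual age $\bar A_r$. By Lemma~\ref{lem:lanes} with $\nu=0$, a type served by lanes has total virtual age at most $(1+O(\eps))n/(2\rho_r\bar x_r)$. This is at most $(1+O(\eps))n\bar A_r$, by Jensen's inequality and $A_r(m)\ge1/(2\rho_rx_r(m))$.

Fix $r$ and condition on the entire virtual trajectory of its unit. In every slot, the demand of the other units has mean at most $M$ and variance at most $\lmax M$. Hence the conditional mean of $(S_t-M)^+$ is at most $\lmax+\sqrt{\lmax M}$. Given the demands, an active request is dropped with probability at most $((S_t-M)^++\lmax)/M$. Its conditional probability of being dropped is therefore at most $3\eps^4$.

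The real age of $r$ exceeds its uncapped virtual age only if $r$ was dropped at its last virtual success. The conditioning fixes the slot of that success. So the mean of $\min\{h_r(t),H_r\}$ exceeds the mean virtual age by at most $3\eps^4H_r=3\eps\ell_r$. Summing over $r$ completes the proof.
\end{proof}

\subsection{Two-Time-Scale Scheduling Policy}\label{sec:small}
Now let $M<\eps^{-8}\lmax$. A few requests may fill the memory, so the concentration argument above is unavailable. We simplify the instance in four steps.

\emph{Step 1.} Let $s_0$ be the largest integer in $[\lmin,\lmax]$ such that the requests with $s_r<s_0$ have weight at most $\eps^2\gamma$. Discard them, and put $K=\lceil M/s_0\rceil$. At most $K$ of the remaining requests fit in a slot.

\emph{Step 2.} Form classes with equal $(\rho_r,\bar s_r)$, and sort each class by non-increasing cardinality. In a class with $n<\eps^{-2}$ requests, each request is a \emph{group}. In any other class, discard the first $n'=\lfloor\eps^2n\rfloor$ requests and cut the rest into consecutive groups of $n'$, the last possibly smaller. Increase every cardinality to the largest one in its group. Group $c$ then has $n_c$ requests with common parameters $s_c,\rho_c,\ell_c,f_c$, and $s_c\le\bar s_r$ for its members.

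\emph{Step 3.} Let $B_0=4K\eps^{-8}$ and $B_{j+1}=B_j^6$. Take the first $j$ for which the remaining requests with $\gamma/B_{j+1}<1/\rho_r\le\gamma/B_j$ have weight at most $\eps^2\gamma$. These ranges are disjoint, so $j<\eps^{-2}$. Discard these requests and put $B=B_j$.

\emph{Step 4.} Call a group \emph{slow} if $1/\rho_c>\gamma/B$. Call it \emph{fast} if $1/\rho_c\le\gamma/B^6$ and $n_c\ge K/\eps$. Discard all other groups.

The slow and fast groups, with their increased cardinalities, form the \emph{reduced instance}. Each group is an index range in a concatenation of types, so the four steps need only the type counts.

\begin{lemma}\label{lem:reduce}
The discarded requests have weight at most $4\eps^2\gamma$, and the optimal total age of the reduced instance is at most $J^\star$. There are fewer than $B$ slow requests, in at most $2\eps^{-2}\log_2(4K)(1+\eps^{-1}\ln B)$ groups.
\end{lemma}

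\begin{proof}
Each of Steps 1--3 discards weight at most $\eps^2\gamma$. A class has at most $2\eps^{-2}$ groups, and $\bar s_r$ takes at most $\log_2(4K)$ values after Step 1. So at most $2\eps^{-2}\log_2(4K)$ groups share a success probability.

Distinct success probabilities differ by a factor of at least $e^\eps$. The sum of $2\sqrt{\gamma/\rho}$ over those with $1/\rho\le\gamma/B^6$ is thus at most $2\gamma B^{-3}/(1-e^{-\eps/2})\le8\gamma/(\eps B^3)$. By \eqref{eq:scale}, Step 4 discards weight at most
\begin{align*}
\frac K\eps\cdot\frac{2\log_2(4K)}{\eps^2}\cdot\frac{8\gamma}{\eps B^3}\le\eps^2\gamma .
\end{align*}

In each class that was cut in Step 2, map the retained request in position $i$ to the original request in position $i-n'$. Map every other retained request to itself. This injection preserves success probabilities, and the increased cardinality of a request is at most the true cardinality of its image. The reduced instance can therefore imitate any policy for the full instance.

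Finally, a slow request has $\gamma/B<1/\rho_r\le\ell_r\le\gamma$. Since $\sum_r\ell_r\le\gamma$, there are fewer than $B$ of them. They have at most $1+\eps^{-1}\ln B$ distinct success probabilities.
\end{proof}

The ages of slow requests can be exponentially large, so we measure them with coarse random clocks. Let
\begin{align}
L=\eps^{-8},\qquad\tau_r=\min\{1,\eps^{-5}/\ell_r\},
\end{align}
and note that $H_r\le L/\tau_r$. In every slot, each slow request receives a \emph{tick} independently with probability $\tau_r$. Its clock $k_r\in\{0,\dots,L\}$ is reset to $0$ after a success. Otherwise, a tick increases the clock by one, up to the cap $L$.

The \emph{state} $X$ lists the number of requests in each slow group at each clock value. Its cost is $\kappa(X)=\sum_{r\text{ slow}}(1+k_r/\tau_r)$. An \emph{action} is a pair $(a,y)$ of nonnegative integer vectors. The vector $a\le X$ counts the scheduled slow requests, and $y_c$ counts the scheduled requests of fast group $c$. We require $s(a)+\sum_cs_cy_c\le M$, where $s(a)$ is the memory used by $a$. The law $P(\cdot\mid X,a)$ of the next state depends only on $X$ and $a$.

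Under any action, the state changes with probability at most
\begin{align}
\sum_{r\text{ slow}}(\tau_r+\rho_r)\le\nu:=2\eps^{-5}B^2/\gamma .
\end{align}
By \eqref{eq:scale}, a fast group has $\ell_c\le2\gamma/B^3$ and $\ell_c\ge1/f_c\ge n_c/K$. Hence
\begin{align}
\nu\ell_c\le\eps^3,\qquad\eps\ell_c\ge1.\label{eq:sep}
\end{align}
The first inequality says that the state rarely changes during a nominal period of a fast request.

For each fast group, let $y_c^0=\eps n_cf_c/2$, and let $\Theta_c$ be the set of powers of $1+\eps$ in $[1,2\ell_c/\eps]$. We extend the occupation measure program for Markov decision processes \cite{manne} by a convex cost for the fast groups. The variables are $z(X,a,y)\ge0$ and $Z_c(X)$. Write $\zeta(X)=\sum_{a,y}z(X,a,y)$ and $Y_c(X)=\sum_{a,y}y_cz(X,a,y)$. In this subsection, $\hat J$ is the value of
\begin{align}
\min\ &\sum_X\Big(\zeta(X)\kappa(X)+\sum_{c\text{ fast}}Z_c(X)\Big)\label{eq:lp}\\
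\text{s.t. }&\sum_X\zeta(X)=1,\nonumber\\
&\zeta(X')=\sum_{X,a,y}z(X,a,y)P(X'\mid X,a),\label{eq:bal}\\
&Y_c(X)\ge y_c^0\zeta(X),\label{eq:floor}\\
&Z_c(X)\ge n_c\theta\zeta(X)-\tfrac12\rho_c\theta^2Y_c(X),\quad\theta\in\Theta_c.\label{eq:tan}
\end{align}
The next lemma shows that a policy gains almost nothing by observing all $R$ ages.

\begin{lemma}\label{lem:lp}
The program \eqref{eq:lp} is feasible, and $\hat J\le J^\star+O(\eps\gamma)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduce}, the reduced instance has a policy with total age at most $J^\star+\eps\gamma$. Take its protected version, restricted to the retained requests. It is admissible because the increased cardinalities are at most $\bar s_r$. By Lemma~\ref{lem:protect} and \eqref{eq:upper}, its total age is at most $J^\star+O(\eps\gamma)$.

Attach clocks that start at $0$ and are hidden from this policy. Choose a sequence of horizons along which the time-averaged law of $(X,a,y)$ converges, and call the limit $z$. Given the whole past and the scheduled set, the next state has law $P(\cdot\mid X,a)$, so \eqref{eq:bal} holds. The backup decisions in a slot are independent of the current state, so \eqref{eq:floor} holds. Let $\theta_c(X)$ maximize the right side of \eqref{eq:tan}, and let $Z_c(X)$ be this maximum.

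The ticks are independent of the ages, and $k_r(t)$ is at most the number of ticks in the last $h_r(t)-1$ slots. Thus, for a slow request,
\begin{align}
\E[1+k_r(t)/\tau_r]\le\E[h_r(t)].\label{eq:slowlow}
\end{align}

For a request $r$ in fast group $c$, use the potential $\Phi_{\theta}(h_r)$ with $\theta=\theta_c(X)$, where
\begin{align*}
\Phi_\theta(h)=\int_0^h(\theta-v)^+dv\in[0,\theta^2/2].
\end{align*}
Increasing the age from $h$ to $h+1$ changes the potential by at least $\theta-h-1$. A success then lowers it by at most $\theta^2/2$. A change of state lowers it by at most $2\ell_c^2/\eps^2$, and has probability at most $\nu$. By \eqref{eq:sep}, $1+2\nu\ell_c^2/\eps^2\le3\eps\ell_c$. The conditional mean increment is therefore at least
\begin{align*}
\theta_c(X)-h_r-\tfrac12\rho_c\theta_c(X)^2u_r-3\eps\ell_c .
\end{align*}
The potential is bounded, so its time-averaged increment tends to zero. Summing over the group gives, along the chosen horizons,
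\begin{align*}
\sum_XZ_c(X)\le\Big\langle\sum_{r\in c}h_r\Big\rangle_T+3\eps n_c\ell_c+o(1).
\end{align*}
Add these inequalities and the time averages of \eqref{eq:slowlow}. The objective of our feasible point is then at most the total age of the policy plus $3\eps\gamma$.
\end{proof}

\begin{definition}
The two-time-scale (TS) policy uses an optimal solution of \eqref{eq:lp} and splits each fast group into $K$ lanes. It sets the initial clocks according to a state drawn from $\zeta$. In state $X$, it draws $(a,y)$ with probability $z(X,a,y)/\zeta(X)$. It schedules slow requests that match $a$, and activates a uniformly random set of $y_c$ lanes in each fast group $c$.
\end{definition}

\begin{theorem}\label{thm:small}
On the retained requests, the TS policy has truncated total age at most $(1+O(\eps))\hat J+3\eps\gamma$. Its complexity is $\exp(C_\eps\log^3(2K))\,\poly(I,M)$, where $C_\eps$ depends only on $\eps$. If $B=B_0$ and there are no slow requests, its complexity is $\poly(I,M,1/\eps)$.
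\end{theorem}

\begin{proof}
By \eqref{eq:bal}, the state has law $\zeta$ in every slot.

\emph{Fast groups.} Put $\bar y_c(X)=Y_c(X)/\zeta(X)\in[y_c^0,K]$ when $\zeta(X)>0$. By \eqref{eq:sep}, $\nu n_c/(\rho_cy_c^0)=2\nu\ell_c/\eps\le\eps$. Lemma~\ref{lem:lanes} therefore bounds the total age of group $c$ by
\begin{align*}
(1+O(\eps))\sum_{X:\zeta(X)>0}\zeta(X)\frac{n_c^2}{2\rho_c\bar y_c(X)} .
\end{align*}
The number $\theta^\star=n_c/(\rho_c\bar y_c(X))$ lies in $[1,2\ell_c/\eps]$, so some $\theta\in\Theta_c$ has $\theta/\theta^\star\in[1-\eps,1]$. For this $\theta$, \eqref{eq:tan} gives
\begin{align*}
Z_c(X)\ge(1-\eps^2)\,\zeta(X)\frac{n_c^2}{2\rho_c\bar y_c(X)} .
\end{align*}
Also $Z_c(X)\ge0$ when $\zeta(X)=0$. The group thus has total age at most $(1+O(\eps))\sum_XZ_c(X)$.

\emph{Slow requests.} Fix $r$ and $t$, and extend the ticks independently to all slots before slot $1$. Let $t-T_j$ be the slot of the $j$th most recent tick before $t$. Then $T_j$ is a sum of $j$ independent geometric variables with mean $1/\tau_r$, whatever the policy does. If $k_r(t)<L$, the last $h_r(t)-1$ slots contain at most $k_r(t)$ ticks, so $h_r(t)\le T_{k_r(t)+1}$. If $k_r(t)=L$, then $H_r\le k_r(t)/\tau_r$. In both cases,
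\begin{align*}
\min\{h_r(t),H_r\}\le\frac{k_r(t)+1}{\tau_r}+\max_{j\le L}\Big|T_j-\frac j{\tau_r}\Big| .
\end{align*}
By Doob's $L^2$ inequality, the maximum has mean at most $2\sqrt{L(1-\tau_r)}/\tau_r$. So the mean truncated age exceeds $\E[1+k_r(t)/\tau_r]$ by at most
\begin{align*}
\frac{1-\tau_r+2\sqrt{L(1-\tau_r)}}{\tau_r}\le3\eps\ell_r .
\end{align*}
Here the left side is zero if $\tau_r=1$, and otherwise $1/\tau_r=\eps^5\ell_r$. Adding the slow and fast contributions proves the age bound.

\emph{Complexity.} By Lemma~\ref{lem:reduce}, a state has at most
\begin{align*}
Q=2(L+1)\eps^{-2}\log_2(4K)(1+\eps^{-1}\ln B)
\end{align*}
entries, each below $B$. Since $\ln B\le6^{1/\eps^2}\ln B_0$, there are at most $B^{2Q}\le\exp(C_\eps\log^3(2K))$ pairs $(X,a)$. The transition probabilities are computed by convolving the moves of the slow requests one at a time.

We do not enumerate the vectors $y$. For each $X$, form an acyclic graph on $\{0,\dots,M\}$ with an arc $i\to i+s_c$, labeled $c$, whenever $c$ is fast and $i+s_c\le M$. Use one variable for each mass $\sum_yz(X,a,y)$. This mass enters the graph at node $s(a)$ and may leave at any node. Paths from $s(a)$ give exactly the feasible vectors $y$, and $Y_c(X)$ is the total flow on arcs labeled $c$. By path decomposition, this flow program is equivalent to \eqref{eq:lp}.

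The flow program has size $\exp(C_\eps\log^3(2K))\,\poly(I,M)$, after enlarging $C_\eps$, and is solved in time polynomial in its size. An action is sampled by drawing $a$ and then following the flow at random. Apart from the solution and the type counts, the policy stores only clocks and lane pointers. If $B=B_0$ and there are no slow requests, there is one pair $(X,a)$, and every step takes time $\poly(I,M,1/\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Round the instance. Use the protected VT policy if $M\ge\eps^{-8}\lmax$, and the protected TS policy otherwise. In both cases $\hat J\le J^\star+O(\eps\gamma)$, by \eqref{eq:Jlarge} or Lemma~\ref{lem:lp}. Theorems~\ref{thm:large} and~\ref{thm:small}, with Lemmas~\ref{lem:protect} and~\ref{lem:reduce}, give
\begin{align*}
J^\star\le J^{\bm\pi}\le(1+O(\eps))\hat J+O(\eps\gamma).
\end{align*}
Since $\gamma\le16J^\star$, both $J^{\bm\pi}$ and $\hat J$ are within a factor $1\pm O(\eps)$ of $J^\star$. Lemma~\ref{lem:round}(ii) transfers this to the original instance. Taking $\hat\Delta=\hat J/R$ and $\eps/\delta$ small enough proves the performance claims. The VT policy meets all three complexity bounds, so it remains to consider $M<\eps^{-8}\lmax$.

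For (a), $s_0\ge\lmin$ gives $K\le\lceil\eps^{-8}\sigma\rceil$, and Theorem~\ref{thm:small} applies.

For (b), Lemma~\ref{lem:round}(iii) shows that $\ell_r$ does not decrease when a user is added to $r$. Let $w_\lambda$ be the weight of $\mathcal C(\lambda)$. Counting pairs of nested requests gives
\begin{align*}
(N-\lambda)w_\lambda\le(\lambda+1)w_{\lambda+1},\qquad\lambda<\lmax .
\end{align*}
Thus $w_{\lambda+1}\ge2w_\lambda$ whenever $\lambda+1\le\lmax/3$. With $k=\lfloor\lmax/6\rfloor$, it follows that $\sum_{\lambda\le k}w_\lambda\le2^{1-k}w_{2k}\le2^{1-k}\gamma$. If $2^{1-k}\le\eps^2$, then $s_0\ge k+1>\lmax/6$. Otherwise $\lmax=O(\log(1/\eps))$. In both cases $K$ is bounded by a function of $\eps$ alone.

For (c), the first condition selects the VT policy when $C$ is large enough. Under the second, $K\le\eps^{-8}N$ gives $B_0\le4N\eps^{-16}$, so $R_{\rm eff}\ge2B_0^6$ for large enough $C$. After rounding, $\gamma\min_r\rho_r\ge(1-2\eps)R_{\rm eff}\ge B_0^6$. Every request therefore has $1/\rho_r\le\gamma/B_0^6$. Step 3 stops at $B=B_0$, no request is slow, and the last part of Theorem~\ref{thm:small} applies. \hfill$\square$

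\subsection{Dependence on the Accuracy}
The conditions in Theorem~\ref{thm:main}(c) cannot simply be removed.

\begin{prop}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $\hat\Delta$ with $|\hat\Delta-\Delta^\star|\le\delta\Delta^\star$ in time $\poly(I,M,1/\delta)$ for all instances. This holds even for explicitly listed requests with $\sigma<2$ and all probabilities equal to one.
\end{prop}

\begin{proof}
In 3-Partition, we are given $3m$ integers in $(M/4,M/2)$ with sum $mM$, and ask whether they split into $m$ triples with sum $M$. This is NP-complete even when the numbers are written in unary \cite{gj}. Create disjoint requests with these cardinalities.

At most three requests fit in a slot. At any time $t>m$, at most three requests therefore have each age $1,\dots,m$, and the sum of the ages is at least $J_0=3m(m+1)/2$. Equality requires the last $m$ slots to form a 3-partition. If there is none, then $J^\star\ge J_0+1$. If there is one, cycling through it gives $J^\star=J_0$. Accuracy $\delta=1/(10m^2)$ separates the two cases.
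\end{proof}

\section{Numerical Examples}
In this section, we compare Theorem~\ref{thm:main} with the guarantee $\Delta^{\bm\psi}\le\Delta^{\bm\mu^\star}$ of \cite{source}. The values are calculated rather than simulated, and all probabilities equal one. Both $\bm\mu^\star$ and $\bm\psi$ draw a cardinality $\lambda$ from a common law $\mu^{\star(0)}$ and schedule $M_\lambda=\min\{|\mathcal C(\lambda)|,\lfloor M/\lambda\rfloor\}$ requests of that cardinality.

First, take all $2^N-N-1$ requests and $M=N$. Lemma~1 and Theorem~1 of \cite{source} give
\begin{align}
\Delta^{\bm\mu^\star}=\frac1R\sum_\lambda\frac{\binom N\lambda^2}{\mu^{\star(0)}(\lambda)M_\lambda}=\frac1R\bigg(\sum_{\lambda=2}^N\frac{\binom N\lambda}{\sqrt{M_\lambda}}\bigg)^2 .
\end{align}
As $N\to\infty$, half of the requests have $M_\lambda=1$ and half have $M_\lambda=2$. Hence $\Delta^{\bm\mu^\star}/2^N\to(3+2\sqrt2)/8$. By \eqref{eq:g} and Lemma~\ref{lem:dual}, $n$ reliable requests scheduled at total rate $y$ have total age at least $\max_w(n\sqrt{2w}-wy)=n^2/(2y)$. Thus $\Delta^{\bm\psi}\ge\Delta^{\bm\mu^\star}/2$.

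On the other hand, a set and its complement fit in one slot. Cycling through these pairs gives $\Delta^\star\le(2^{N-1}+1)/2$. For large $N$, the bound of \cite{source} is therefore more than $2.91$ times the optimum, and the age of SMW itself is more than $1.45$ times the optimum. Here $R_{\rm eff}=R$, so for large $N$ Theorem~\ref{thm:main}(c) gives the ratio $1+1/N$ with complexity $\poly(N)$.

Next, take the $N-1$ nested requests $\{1,\dots,\lambda\}$, $2\le\lambda\le N$, with $N\ge3$ and $M$ one less than the sum of their cardinalities. Both SSR and SMW serve one uniformly random request per slot, so $\Delta^{\bm\psi}=\Delta^{\bm\mu^\star}=N-1$. Serving all requests but one, and alternating the omitted request between two choices, gives $\Delta^\star\le N/(N-1)$. The ratio $\Delta^{\bm\psi}/\Delta^\star$ thus exceeds $N-2$.

Two questions remain open. The first is whether the quasi-polynomial factor in Theorem~\ref{thm:main}(a) can be removed. The second is whether the constant in Theorem~\ref{thm:main}(b), which is doubly exponential in $1/\delta^2$ in our proof, can be made small enough for practical use.

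\end{document}
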